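# Poincaré and Brunn–Minkowski Inequalities for Nonconvex Quadratic Matrix Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of at most $c_0r$ quadratic matrix (QM) functions of order $r$, where $c_0>0$ is an absolute constant. The functions may be indefinite and may have arbitrary linear terms. If a strictly feasible problem defined by such functions includes the constraint $\|Z\|^2\le R^2$, then its Gibbs measure satisfies a Poincaré inequality with constant $104R^2/r$, at every temperature and for every number of rows. For homogeneous functions, under strict feasibility and a definiteness condition, a log-barrier semidefinite relaxation determines the optimal Poincaré constant within a factor of 16. We also prove that the image of a Gaussian matrix under at most $c_0r-1$ QM functions is log-concave. For general QM functions, these bounds on the number of functions are optimal up to the value of $c_0$. We give applications to global optimization by the Langevin diffusion and to chance constraints.

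**Keywords** Quadratic matrix functions · Hidden convexity · Spectral gap · Log-concavity · Semidefinite relaxation

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\theta=\dim_{\mathbb R}\mathbb F$. A *quadratic matrix (QM) function* of order $r$ is a function

$$f(Z)=\mathrm{Tr}(Z^*AZ)+2\Re\,\mathrm{Tr}(B^*Z)+c,\qquad Z\in\mathbb F^{n\times r},\tag{1}$$

with $A=A^*$ and $c\in\mathbb R$. Beck [1, 2] discovered that small systems of these functions are convex in disguise. The image of $\theta r$ of them is convex, and a problem with $\theta r$ constraints has a tight semidefinite relaxation (SDR) whenever the relaxation is solvable. His proofs rest on the rank reduction of Barvinok [3] and Pataki [4].

These theorems concern the *values* of the functions. They say little about the feasible set itself, which remains nonconvex and might have arbitrarily narrow bottlenecks. A convex problem has further properties that matter for local, randomized and stochastic methods:

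(i) *Absence of bottlenecks.* Its Gibbs measures satisfy a Poincaré inequality whose constant is bounded in terms of the diameter alone (Payne and Weinberger [5]).

(ii) *Control by linear functions.* The Poincaré constant is controlled by the covariance. Kannan, Lovász and Simonovits [6] proved such a bound and conjectured its dimension-free form.

(iii) *Log-concavity.* Volumes and Gaussian probabilities depend log-concavely on the right-hand sides of the constraints (Prékopa [7]).

We prove versions of all three for nonconvex systems of at most $c_0r$ QM functions. Theorem 4.2 gives (i), with constant $104R^2/r$, for strictly feasible problems with a ball constraint of radius $R$. Theorem 4.3 gives the dimension-free form of (ii), with constant 16, for homogeneous functions under the assumptions (A1) and (A2) below. Theorem 5.1 gives (iii), with the Gaussian weight counted as one of the functions. No genericity is assumed, and $n$ may be arbitrarily large compared with $r$.

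The constant $c_0$ is small, and we do not compute it. Its existence is the best possible statement about the order of growth: solution sets are always connected for $\theta r-1$ functions, but not for $\theta r$ (Proposition 4.1).

Earlier results on dynamics in the nonconvex variable mostly concern the Burer–Monteiro factorization [8] of semidefinite programs, which leads to homogeneous QM problems. Boumal, Voroninski and Bandeira [9] exclude spurious second-order critical points for generic costs and smooth feasible sets. Li and Erdogdu [10] prove low-temperature functional inequalities on products of spheres under nondegeneracy assumptions. These works allow smaller ranks than we do, but do not give a gap that is uniform over all data and temperatures. For the topology of quadratic systems, see [11]. Concerning (iii), Wei [12] proves log-concavity of the Riesz kernels of hyperbolic polynomials for large exponents. That result applies to homogeneous QM functions of a centered Gaussian matrix, but not to linear terms.

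Several of our tools are known. Homogenization by an orthogonal matrix is from [1, 2]. Centering by a Gaussian of maximal entropy is in the spirit of [13]. Replacing pointwise curvature bounds by the positivity of a Schrödinger operator is an established refinement of Bochner's method [14, 15]. The new steps are to choose a metric in which every centered, homogenized QM function is an eigenfunction of one operator, and to prove a Hardy inequality that absorbs all the negative curvature caused by the constraints.

Section 2 carries out the centering and homogenization. Section 3 proves the curvature inequality. Sections 4 and 5 contain the main results and their applications. A derivative calculation is left to the appendix.

*Notation.* The Frobenius norm of a matrix or tensor is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and the length of a tangent vector is $|\cdot|$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. The constant $c_0\le 1/3$ is chosen small enough in the proofs. The Poincaré constant $C_P(\pi)$ is the least number such that $\mathrm{Var}_\pi\varphi\le C_P(\pi)\,\mathbb E_\pi\|\nabla\varphi\|^2$ for all *test functions* $\varphi$, meaning bounded $C^1$ functions with bounded gradient.

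## 2 Gibbs Measures of QM Problems

### 2.1 Definitions and Assumptions

Let $f=(f_1,\dots,f_m)$ consist of QM functions of order $r$ with data $A_i,B_i,c_i$. Let $\Psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be closed and convex. We study the probability measure

$$\pi(dZ)\ \propto\ e^{-\Psi(f(Z))}\,dZ.\tag{2}$$

If $\Psi$ is the indicator of a convex set $K$, then $\pi$ is uniform on $f^{-1}(K)$. Adding $\beta$ times a coordinate to $\Psi$ gives the Gibbs measure of a QM objective at inverse temperature $\beta$. We use two assumptions.

**(A1)** There is a matrix $\widehat Z$ with $f(\widehat Z)\in\mathrm{int\,dom}\,\Psi$.

**(A2)** There is $\mu\in\mathbb R^m$ such that $\sum_i\mu_iA_i\succ0$ and $\Psi(y)-\mu^Ty$ is bounded below.

They ensure that the measure in (2) has positive and finite mass.

Stacking $\Re Z$ above $\Im Z$ turns a complex QM function into a real one of the same order with $2n$ rows, and preserves norms. **We therefore work over $\mathbb R$ unless stated otherwise.** The results apply to $\mathbb C$ through this identification.

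### 2.2 Centering by the Semidefinite Relaxation

For $M\in\mathbb R^{n\times r}$ and $\Sigma\succ0$, let $\mathcal N(M,\Sigma)$ be the law of $M+\Sigma^{1/2}X$, where $X$ has independent standard normal entries. The mean of $f_i$ under this law is

$$y_i(M,\Sigma)=f_i(M)+r\,\mathrm{Tr}(A_i\Sigma).$$

Consider the problem

$$\min_{M,\ \Sigma\succ0}\ \Psi(y(M,\Sigma))-\frac r2\log\det\Sigma.\tag{3}$$

Put $W=MM^T+r\Sigma$ and $U=\left(\begin{smallmatrix}W&M\\M^T&I_r\end{smallmatrix}\right)$. Then $y$ is affine in $U$, and $\det U=\det(r\Sigma)$. Thus (3) is the SDR of [1] with a logarithmic barrier, and it is strictly convex in $U$.

**Lemma 2.1** *Under (A1) and (A2), problem (3) has a unique solution $(M,\Sigma)$. With $\bar y=y(M,\Sigma)$, there is a closed convex function $\Phi\ge0$ with $\Phi(0)=0$ such that*

$$\pi(dZ)\ \propto\ e^{-\Phi(f(Z)-\bar y)}\,\mathcal N(M,\Sigma)(dZ).\tag{4}$$

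*The function $\Phi$ differs from $\Psi(\bar y+\cdot)$ by an affine function.*

*Proof* The objective is lower semicontinuous, is finite somewhere by (A1), and has compact sublevel sets by (A2). Hence a unique minimizer exists.

Assumption (A1) permits the subdifferential chain rule. Differentiating in $W$ and $M$ yields $\lambda\in\partial\Psi(\bar y)$ with

$$\sum_i\lambda_iA_i=\tfrac12\Sigma^{-1},\qquad \sum_i\lambda_iB_i=-\tfrac12\Sigma^{-1}M.$$

So $e^{-\lambda^Tf}$ is proportional to the density of $\mathcal N(M,\Sigma)$. Take $\Phi(z)=\Psi(\bar y+z)-\Psi(\bar y)-\lambda^Tz$. □

### 2.3 Homogenization

Assume $r\ge3$, and let $\mathcal X=\mathbb R^{n\times r}\times SO(r)$. A tangent vector at $(X,T)$ has the form $(H,TK)$ with $K^T=-K$. We give it the squared length

$$\|H\|^2+\frac{r-1}{2}\|K\|^2.\tag{5}$$

Let $\gamma$ be the product of the standard Gaussian and Haar probability measures. Write $\mathrm{div}_\gamma$ for the divergence with respect to $\gamma$, and put $\mathcal L=\mathrm{div}_\gamma\nabla$.

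The Gaussian factor has Bakry–Émery curvature 1. In the metric (5), $SO(r)$ has Ricci curvature $(r-2)/(2(r-1))$. The Bakry–Émery tensor of $\gamma$ therefore satisfies

$$\mathrm{Ric}_\gamma(V,V)\ge\tfrac14|V|^2.\tag{6}$$

We refer to [16] for this tensor and for Bochner's formula.

Define $h_i(X,T)=f_i(M+\Sigma^{1/2}XT)-\bar y_i$. Every linear combination of the $h_i$ has the form

$$h(X,T)=\tfrac12\mathrm{Tr}(X^TAX)-\tfrac r2\mathrm{Tr}A+\mathrm{Tr}(B^TXT)\tag{7}$$

with $A$ symmetric. To such a function we attach

$$G_h=|\nabla h|^2,\qquad Q_h=r\|A\|^2+\|B\|^2+\frac1r\|B^TX\|^2.$$

At each point of $\mathcal X$, both are quadratic forms in $h$, and $Q_h$ is positive definite.

**Lemma 2.2** *Every function (7) satisfies*

$$\mathcal Lh=-2h,\qquad \mathcal LG_h\ge Q_h-6G_h,\qquad \mathcal LQ_h\le2Q_h,\tag{8}$$

*and*

$$\begin{aligned}
\|\nabla^2h\|_{\rm op}&\lesssim\sqrt{Q_h/r},& \|\nabla^3h\|_{\rm op}&\lesssim\sqrt{Q_h}/r,\\
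|\nabla G_h|&\lesssim\sqrt{G_hQ_h/r},& \|\nabla^2G_h\|_{\rm op}&\lesssim(G_h+Q_h)/r,\\
|\nabla Q_h|&\lesssim Q_h/\sqrt r,& \|\nabla^2Q_h\|_{\rm op}&\lesssim Q_h/r.
\end{aligned}\tag{9}$$

*Proof* See Appendix A. □

The first identity in (8) is the reason for homogenizing. On Gaussian space alone, the quadratic and linear parts of $h$ have different eigenvalues.

## 3 A Curvature Inequality

In this section $m\le c_0r$, and $\Phi:\mathbb R^m\to[0,\infty)$ is *smooth* and convex with $\Phi(0)\le1$. Put $\mathbf h=(h_1,\dots,h_m)$. Let $\nu$ be the probability measure proportional to $e^{-\Phi(\mathbf h)}\gamma$, and let $\mathcal L_\nu=\mathrm{div}_\nu\nabla$. With $\sigma_i=\partial_i\Phi(\mathbf h)$, convexity gives

$$\sum_i\sigma_ih_i\ge\Phi(\mathbf h)-\Phi(0)\ge-1.\tag{10}$$

**Theorem 3.1** (Integrated Curvature Bound) *For every $\varphi\in C_c^\infty(\mathcal X)$,*

$$\int(\mathcal L_\nu\varphi)^2d\nu\ \ge\ \int\Big(\frac18|\nabla\varphi|^2+\sum_{i,j}\partial_{ij}\Phi(\mathbf h)\,\langle\nabla h_i,\nabla\varphi\rangle\langle\nabla h_j,\nabla\varphi\rangle\Big)d\nu.$$

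The difficulty is that the curvature of $\nu$ contains the term $\sum_i\sigma_i\nabla^2h_i$, which has no lower bound independent of $\Phi$. We remove the multipliers $\sigma_i$ by an integration by parts, and control what remains by a Hardy inequality.

### 3.1 Normal and Tangential Fields

Let $E=\mathrm{span}\{h_i\}$, $k=\dim E$ and $\varepsilon=k/r\le c_0$. If $k=0$, Theorem 3.1 follows from (6) and Bochner's formula, so assume $k\ge1$.

Let $\Omega$ be the open set on which $\nabla h\ne0$ for all nonzero $h\in E$. For fixed $h\ne0$ and $T$, the equation $\nabla h=0$ implies $AX=-BT^T$. This defines either the empty set or an affine space of codimension at least $r$. Hence $\mathcal X\setminus\Omega$ is a semialgebraic set of codimension at least $r-k+1\ge3$, and so it has zero capacity [17, Sect. 4.7]. Cutting off at infinity as well, we obtain functions

$$\chi_j\in C_c^\infty(\Omega),\qquad 0\le\chi_j\le1,\qquad \int\big((1-\chi_j)^2+|\nabla\chi_j|^2\big)d\nu\to0.\tag{11}$$

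On $\Omega$ define, with maxima over $h\in E\setminus\{0\}$,

$$q=\max\frac{Q_h}{G_h},\qquad \kappa=\max\frac{\|\nabla^2h\|_{\rm op}}{|\nabla h|},\qquad F=\max\frac{h}{|\nabla h|},\qquad D=1+q+\frac{F^2}k.$$

By (9) and the arithmetic–geometric mean inequality,

$$\kappa^2\lesssim q/r,\qquad \varepsilon(1+q)+F\sqrt{(1+q)/r}\ \le\ 2\sqrt\varepsilon\,D.\tag{12}$$

For a smooth map $a:\Omega\to E^*$, let $Y[a]$ be the unique vector field with values in $\mathrm{span}\{\nabla h:h\in E\}$ such that

$$\langle Y[a],\nabla h\rangle=a(h)\qquad(h\in E).$$

Then

$$\mathrm{div}_\nu Y[a]=\mathrm{div}_\gamma Y[a]-\sum_i\sigma_i\,a(h_i).\tag{13}$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of these gradients, and put

$$\mathcal Mw=\mathrm{div}_\gamma(\Pi\nabla w)=\mathrm{div}_\nu(\Pi\nabla w).$$

The two divergences agree because $\Pi\nabla w$ is orthogonal to $\nabla(\Phi\circ\mathbf h)$.

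**Lemma 3.1** *Fix a point of $\Omega$ and a basis $g_1,\dots,g_k$ of $E$ whose gradients $e_1,\dots,e_k$ at that point are orthonormal. At this point,*

$$\Big|\mathrm{div}_\gamma Y[a]-\sum_i\partial_{e_i}\big(a(g_i)\big)+2\sum_i a(g_i)\,g_i\Big|\le2k\kappa\,|Y[a]|,\tag{14}$$

$$|\mathcal Mw-\mathcal Lw|\le k\|\nabla^2w\|_{\rm op}+(3k\kappa+2F)|\nabla w|.\tag{15}$$

*Proof* Let $(\Gamma^{ij})$ be the inverse of the Gram matrix $(\langle\nabla g_i,\nabla g_j\rangle)$, so that $Y[a]=\sum_{i,j}\Gamma^{ij}a(g_j)\nabla g_i$. At the chosen point,

$$|Y[a]|^2=\sum_i a(g_i)^2,\qquad F^2=\sum_i g_i^2.$$

Since $\mathcal Lg_i=-2g_i$, the expression inside the absolute value in (14) equals

$$\sum_{i,j}a(g_j)\,\partial_{e_i}\Gamma^{ij}=-\sum_{i,j}a(g_j)\big(\nabla^2g_i(e_i,e_j)+\nabla^2g_j(e_i,e_i)\big).$$

Summing first over $j$ bounds each of the two parts by $k\kappa|Y[a]|$. This proves (14).

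For (15), write $\nabla w-\Pi\nabla w=Y[a]$ with $a(h)=\langle\nabla h,\nabla w\rangle$. Then $|Y[a]|\le|\nabla w|$ and

$$\partial_{e_i}\big(a(g_i)\big)=\nabla^2g_i(e_i,\nabla w)+\nabla^2w(e_i,e_i).$$

Now apply (14). □

### 3.2 A Hardy Inequality

**Lemma 3.2** *Every Lipschitz function $u$ with compact support in $\Omega$ satisfies*

$$\int Du^2\,d\nu\le150\int\big(u^2+|\nabla u|^2\big)\,d\nu.$$

*Proof* Integrals over $\Omega$ are taken with respect to $\nu$. We bound $F$ and $q$ in turn.

*Step 1.* Let $Y=Y[a]$ with $a(h)=h$, so that $|Y|=F$. By (10), (13) and (14),

$$\mathrm{div}_\nu Y\le k+1-2F^2+2k\kappa F.$$

Insert this in $\int\mathrm{div}_\nu(u^2Y)=0$, and use

$$2k\kappa F\le\tfrac12F^2+2k^2\kappa^2,\qquad 2|u||\nabla u|F\le\tfrac12u^2F^2+2|\nabla u|^2.$$

Since $k\kappa^2\lesssim\varepsilon q$, we obtain

$$\int\frac{F^2}{k}u^2\le2\int\big(u^2+|\nabla u|^2\big)+C\varepsilon\int Du^2.\tag{16}$$

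*Step 2.* For $h\ne0$ put

$$q_h=Q_h/G_h,\qquad \ell_h=\log Q_h-\tfrac32\log G_h,\qquad w_h=e^{k\ell_h}.$$

By (9), both $|\nabla\ell_h|^2$ and $\|\nabla^2\ell_h\|_{\rm op}$ are at most $C(1+q)/r$. By (8) and (9),

$$\mathcal L\ell_h\le\frac{\mathcal LQ_h}{Q_h}-\frac32\frac{\mathcal LG_h}{G_h}+\frac32|\nabla\log G_h|^2\le11-\frac32q_h+\frac{Cq}r.$$

Together with (12) and (15), these estimates give

$$\frac{\mathcal Mw_h}{k\,w_h}=\mathcal M\ell_h+k|\Pi\nabla\ell_h|^2\le11-\frac32q_h+C\sqrt\varepsilon\,D.\tag{17}$$

Fix a Euclidean norm on $E$ with unit sphere $S$, and let $w=\int_Sw_h\,dh$. This function is smooth and positive on $\Omega$. We claim that

$$\frac1w\int_Sq_hw_h\,dh\ge\frac q9.\tag{18}$$

Both $w_h$ and $q_hw_h$ are homogeneous of degree $-k$ in $h$. By polar coordinates, the ratio in (18) is therefore independent of the Euclidean norm. At a given point we may thus use the norm $G_h^{1/2}$, on whose unit sphere $w_h=q_h^k$.

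In suitable orthonormal coordinates $\omega$ on this sphere, $q_h\ge q\omega_1^2$. For the uniform distribution,

$$\mathbb E\,\omega_1^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{k+2j}\ge\frac{k!}{(3k)^k}\ge9^{-k}.$$

Jensen's inequality now gives $\mathbb Eq_h^{k+1}/\mathbb Eq_h^k\ge(\mathbb Eq_h^k)^{1/k}\ge q/9$, which is (18).

Averaging (17), we find

$$\frac{\mathcal Mw}{kw}\le11-\frac q6+C\sqrt\varepsilon\,D.$$

Expanding $\int\mathrm{div}_\nu(u^2\,\Pi\nabla w/w)=0$ and completing a square gives $-\int u^2\mathcal Mw/w\le\int|\nabla u|^2$. Hence

$$\int qu^2\le66\int u^2+6\int|\nabla u|^2+C\sqrt\varepsilon\int Du^2.\tag{19}$$

*Step 3.* Adding (16) and (19) yields

$$(1-C\sqrt\varepsilon)\int Du^2\le69\int\big(u^2+|\nabla u|^2\big).$$

The lemma follows when $c_0$ is small. □

### 3.3 Proof of Theorem 3.1

Put $V=\nabla\varphi$. The integrated Bochner formula reads

$$\int(\mathcal L_\nu\varphi)^2d\nu=\int\Big(\|\nabla V\|^2+\mathrm{Ric}_\gamma(V,V)+\nabla^2(\Phi\circ\mathbf h)(V,V)\Big)d\nu.$$

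By (6) and the chain rule, it suffices to prove that

$$\int\Big(\|\nabla V\|^2+\sum_i\sigma_i\nabla^2h_i(V,V)\Big)d\nu\ge-\frac18\int|V|^2d\nu\tag{20}$$

for all smooth compactly supported vector fields $V$. The coefficients in (20) are smooth on $\mathcal X$. Replacing $V$ by $\chi_jV$ and using (11), we may assume that its support lies in $\Omega$.

Let $a(h)=\nabla^2h(V,V)$ and $Y=Y[a]$. Then $|Y|\le\kappa|V|^2$, and integrating (13) gives

$$\int\sum_i\sigma_i\nabla^2h_i(V,V)\,d\nu=\int\mathrm{div}_\gamma Y\,d\nu.$$

In the basis of Lemma 3.1,

$$\sum_i\partial_{e_i}\big(a(g_i)\big)=\sum_i\Big(\nabla^3g_i(e_i,V,V)+2\nabla^2g_i(\nabla_{e_i}V,V)\Big).$$

By (9), the absolute value of this sum is at most

$$C\varepsilon\sqrt q\,|V|^2+2\kappa\sqrt k\,|V|\,\|\nabla V\|\le\tfrac12\|\nabla V\|^2+C\varepsilon(1+q)|V|^2.$$

The remaining terms in (14) are bounded by $(2F\kappa+2k\kappa^2)|V|^2$. Thus (12) gives

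$$\mathrm{div}_\gamma Y\ge-\tfrac12\|\nabla V\|^2-C\sqrt\varepsilon\,D|V|^2.$$

Apply Lemma 3.2 to $u=|V|$, for which $|\nabla u|\le\|\nabla V\|$. The left side of (20) is then at least

$$\Big(\frac12-C\sqrt\varepsilon\Big)\int\|\nabla V\|^2d\nu-C\sqrt\varepsilon\int|V|^2d\nu.$$

This proves (20) for small $c_0$. □

We use Theorem 3.1 through a standard duality. Since $\mathcal X$ is complete and connected, every $L^2(\nu)$ solution of $\mathcal L_\nu u=0$ is constant. Hence $\mathcal L_\nu C_c^\infty$ is dense among the functions of mean zero in $L^2(\nu)$. For $u\in C^1\cap L^2(\nu)$, it follows that

$$\mathrm{Var}_\nu u=\sup_{\varphi\in C_c^\infty}\int\big(2\langle\nabla u,\nabla\varphi\rangle-(\mathcal L_\nu\varphi)^2\big)\,d\nu.\tag{21}$$

As $\Phi$ is convex, Theorem 3.1 and (21) give

$$\mathrm{Var}_\nu u\le8\int|\nabla u|^2d\nu.\tag{22}$$

## 4 Poincaré Inequalities for QM Problems

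### 4.1 The Main Results

**Theorem 4.1** (Weighted Poincaré Inequality) *Let $m\le c_0r$, assume (A1) and (A2), and let $(M,\Sigma)$ solve (3). Then every test function satisfies*

$$\mathrm{Var}_\pi\varphi\le8\,\mathbb E_\pi\Big[\|\Sigma^{1/2}\nabla\varphi\|^2+\frac3r\|(Z-M)^T\nabla\varphi\|^2\Big].$$

*Proof* Let $\Phi$ be as in Lemma 2.1. Mollify the $j$-Lipschitz convex function $\inf_w\{\Phi(w)+j\|z-w\|\}$ at radius $j^{-2}$. This produces smooth convex functions $\Phi_j\ge0$ with $\Phi_j(0)\le1$ and $\Phi_j\to\Phi$ pointwise. Let $\nu_j$ be the corresponding measures on $\mathcal X$.

Put $Z=M+\Sigma^{1/2}XT$ and $u(X,T)=\varphi(Z)$. The gradient of $u$ in $X$ is $\Sigma^{1/2}\nabla\varphi\,T^T$. Its derivative along $(0,TK)$ is $\mathrm{Tr}(\nabla\varphi^T(Z-M)K)$. By (5),

$$|\nabla u|^2\le\|\Sigma^{1/2}\nabla\varphi\|^2+\frac2{r-1}\|(Z-M)^T\nabla\varphi\|^2.$$

Apply (22) to $\nu_j$. Under $\gamma$ the matrix $Z$ has law $\mathcal N(M,\Sigma)$, and $e^{-\Phi_j}\le1$. The result follows from (4) and dominated convergence. □

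**Theorem 4.2** (Uniform Spectral Gap) *Let $m\le c_0r$ and $f_1(Z)=\|Z\|^2$. Suppose that (A1) holds and that $\mathrm{dom}\,\Psi\subseteq\{y:y_1\le R^2\}$. Then*

$$C_P(\pi)\le\frac{104\,R^2}{r}.$$

*Proof* Add a large positive multiple of $y_1-R^2$ to an affine minorant of $\Psi$. The sum is still a minorant, which proves (A2).

The solution of (3) satisfies $\|M\|^2+r\,\mathrm{Tr}\,\Sigma=\bar y_1\le R^2$. Hence $\|\Sigma\|_{\rm op}\le R^2/r$, and $\|Z-M\|\le2R$ on the support of $\pi$. Theorem 4.1 gives the constant $8(1+12)R^2/r$. □

This bound passes to weak limits. It therefore also covers equality constraints, when these are understood as limits of two-sided inequalities.

For homogeneous functions, the relaxation (3) determines the Poincaré constant of each individual instance up to an absolute factor.

**Theorem 4.3** (The SDR Determines the Spectral Gap) *Let $m\le c_0r$ and $B_1=\dots=B_m=0$. Assume (A1) and (A2), and let $(M,\Sigma)$ solve (3). Then*

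$$\tfrac12\|\Sigma\|_{\rm op}\ \le\ \|\mathrm{Cov}(\pi)\|_{\rm op}\ \le\ C_P(\pi)\ \le\ 8\|\Sigma\|_{\rm op}.$$

*In particular, $C_P(\pi)\le16\,\|\mathrm{Cov}(\pi)\|_{\rm op}$.*

*Proof* The optimality conditions in Lemma 2.1 give $M=0$, so the $h_i$ do not depend on $T$. For the last inequality, repeat the proof of Theorem 4.1 with $Z=\Sigma^{1/2}X$. The middle inequality follows by truncating linear functions.

For the first inequality, let $v$ be a unit eigenvector for the largest eigenvalue of $\Sigma$, and put $\psi=\|X^Tv\|^2/2$. We claim that $\int2\psi\,d\nu\ge r/2$ for every measure $\nu$ of Sect. 3.

This is clear if $k=0$. Otherwise, note that

$$\mathcal L\psi=r-2\psi,\qquad |\nabla\psi|^2=2\psi,\qquad \|\nabla^2\psi\|_{\rm op}=1.$$

Since $(3k\kappa+2F)^2\lesssim kD$, inequality (15) gives $\mathcal M\psi\ge r-3\psi-CkD$. Integrate against $\chi_j^2\,d\nu$. The left side tends to zero, by integration by parts and (11). Lemma 3.2 then yields $3\int\psi\,d\nu\ge r-Ck$, which proves the claim for small $c_0$.

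Passing to the limit in the smooth approximations of $\Phi$, we obtain $\mathbb E_\pi\|Z^Tv\|^2\ge r\|\Sigma\|_{\rm op}/2$. The measure $\pi$ is invariant under right multiplication by orthogonal matrices. So each coordinate of $Z^Tv$ has mean zero and variance at least $\|\Sigma\|_{\rm op}/2$. □

**Remark 4.1** Consider the Burer–Monteiro factorization of a semidefinite program with $p$ strictly feasible inequality constraints, one of which is a trace bound. Theorems 4.2 and 4.3 apply to it for every cost and temperature, once the rank is at least $(p+1)/c_0$.

### 4.2 The Number of Functions

A Poincaré inequality is a quantitative form of connectedness. For connectedness itself the threshold can be found exactly. In this subsection $\mathbb F$ is either field.

**Proposition 4.1** *If $m\le\theta r-1$, then $f^{-1}(K)$ is connected for every convex $K\subseteq\mathbb R^m$. For $m=\theta r$ this can fail, even for a problem that satisfies the other hypotheses of Theorem 4.2.*

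*Proof* For $v\in\mathbb F^n$ put $\mathcal A(v)=(v^*A_iv)_{i\le m}$, and define

$$U(Z,v)=\{u\in\mathbb F^r:\ \|u\|\le1,\ f(Z+vu^*)=f(Z)+\mathcal A(v)\}.$$

The defining equations have the form $a_i(\|u\|^2-1)+2\Re(b_i^*u)=0$. The map

$$u\mapsto\frac{(2u,\ \|u\|^2-1)}{\|u\|^2+1}$$

therefore identifies $U(Z,v)$ with the intersection of a closed hemisphere of $S^{\theta r}$ and a linear subspace of dimension at least $\theta r+1-m\ge2$. So $U(Z,v)$ is nonempty and connected.

Take $Z_0,Z_1\in f^{-1}(K)$. Let $Z_t=(1-t)Z_0+tZ_1$, and let $v_1(t),\dots,v_r(t)$ be the columns of $\sqrt{t(1-t)}\,(Z_1-Z_0)$. Then

$$f(Z_t)+\sum_l\mathcal A(v_l(t))=(1-t)f(Z_0)+tf(Z_1).$$

Starting from $\mathcal C_0=\{(t,Z_t):0\le t\le1\}$, define

$$\mathcal C_l=\{(t,Z+v_l(t)u^*):\ (t,Z)\in\mathcal C_{l-1},\ u\in U(Z,v_l(t))\}.$$

A compact set that maps onto a connected set with connected fibers is connected. Applied to the sets of triples $(t,Z,u)$, this shows inductively that each $\mathcal C_l$ is compact and connected. The projection of $\mathcal C_r$ to the second coordinate lies in $f^{-1}(K)$ and contains $Z_0$ and $Z_1$.

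For $m=\theta r$, take $n=1$, and write $z_1,\dots,z_m$ for the real coordinates of $Z$. Let

$$f(Z)=(\|Z\|^2,z_1,\dots,z_{m-1})\tag{23}$$

and $K=\{(t,y):3/4\le t\le1,\ \|y\|\le1/2\}$. The set $f^{-1}(K)$ is strictly feasible and symmetric in $z_m$, and $z_m^2\ge1/2$ on it. It is therefore disconnected, and its uniform measure satisfies no Poincaré inequality. □

The order $R^2/r$ in Theorem 4.2 is also optimal: a real coordinate has variance $R^2/(\theta r+2)$ under the uniform measure on the ball of radius $R$ in $\mathbb F^{1\times r}$. We do not know whether a uniform gap persists up to $m=\theta r-1$.

### 4.3 Application I: Global Optimization by the Langevin Diffusion

Consider the problem

$$\text{(QMP)}\qquad\min\{f_0(Z):\ f_i(Z)\le0,\ i=1,\dots,m\},\qquad f_1(Z)=\|Z\|^2-1.$$

Suppose that $f_0,\dots,f_m$ are $L$-Lipschitz on the unit ball, and that $f_i(\widehat Z)\le-s<0$ for all $i\ge1$. Necessarily $L\ge2$ and $s\le1$.

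Let $\pi_\beta\propto e^{-\beta f_0}dZ$ on the feasible set. Let $Z_t$ be the reflected Langevin diffusion, that is, the process whose semigroup is associated with the closure of the form $\mathbb E_{\pi_\beta}\|\nabla\varphi\|^2$ on test functions. In the interior it obeys $dZ_t=-\beta\nabla f_0\,dt+\sqrt2\,dW_t$.

**Corollary 4.1** *Let $m+1\le c_0r$ and $0<\eta<1$. Put $\Lambda=\log(10L/(\eta s))$ and $\beta=nr\Lambda/(L\eta)$. If $Z_0$ is uniform on the ball of radius $s/L$ about $\widehat Z$, then*

$$\mathbb P\big(f_0(Z_t)\le\mathrm{val(QMP)}+4L\eta\big)\ge\frac45\qquad\text{for all }t\ge\frac{260\,n\Lambda}{\eta}.$$

*Proof* Let $d=nr$, and let $Z^\star$ be optimal. The image of $(f_0,\dots,f_m)$ is convex [1, Theorem 3.1]. So there is a matrix $Z'$ with $f_i(Z')=(1-\eta)f_i(Z^\star)+\eta f_i(\widehat Z)$ for all $i$.

The ball of radius $\eta s/L$ about $Z'$ is feasible, and $f_0\le\mathrm{val(QMP)}+3L\eta$ on it. Comparing this ball with the unit ball gives

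$$\pi_\beta\big(f_0>\mathrm{val(QMP)}+4L\eta\big)\le e^{-\beta L\eta}\Big(\frac{L}{\eta s}\Big)^d\le\frac1{10}.$$

The density of $Z_0$ with respect to $\pi_\beta$ is at most $e^{2\beta L}(L/s)^d\le e^{3d\Lambda/\eta}$. By Theorem 4.2, the total variation distance between the law of $Z_t$ and $\pi_\beta$ is therefore at most

$$\exp\Big(\frac{3d\Lambda}{2\eta}-\frac{rt}{104}\Big).$$

This is at most $1/10$ for the stated values of $t$. □

The diffusion does not use the SDR, which enters only in the analysis. The corollary concerns continuous time, and we make no claim about discretization.

## 5 Log-Concavity of the Image Measure

### 5.1 A Brunn–Minkowski Inequality for QM Mappings

A measure $\mu$ on $\mathbb R^m$ is *log-concave* if

$$\mu\big((1-t)K_0+tK_1\big)\ge\mu(K_0)^{1-t}\mu(K_1)^t$$

for all $t\in(0,1)$ and all compact sets $K_0,K_1$ of positive measure.

**Theorem 5.1** (Log-Concavity of QM Images) *Let $f$ consist of $m$ QM functions of order $r$, with $m+1\le c_0r$. Then the image under $f$ of every Gaussian measure $\mathcal N(M_0,\Sigma_0)$ is log-concave. The same holds for the image of Lebesgue measure, which may take infinite values.*

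*Proof* Write the Gaussian density as $e^{-f_0}$, where $f_0$ is a QM function with a positive definite matrix. For $\delta>0$, let $\rho_\delta$ be the density of the image measure convolved with $N(0,\delta I_m)$. Differentiation gives

$$\nabla^2\log\rho_\delta(b)=\delta^{-2}\,\mathrm{Cov}_{\pi_b}(f)-\delta^{-1}I_m,\tag{24}$$

where $\pi_b$ is the measure (2) for the functions $(f_0,f)$ and

$$\Psi(y_0,y)=y_0+\frac{\|y-b\|^2}{2\delta}.$$

Assumptions (A1) and (A2) hold. Lemma 2.1 gives a smooth $\Phi$ with Hessian $\mathrm{diag}(0,\delta^{-1}I_m)$.

Fix $\xi\in\mathbb R^m$. For $\varphi\in C_c^\infty(\mathcal X)$ put $\zeta_i=\langle\nabla h_i,\nabla\varphi\rangle$, $1\le i\le m$. By (21) and Theorem 3.1,

$$\mathrm{Var}_{\pi_b}(\xi^Tf)\le\sup_\varphi\int\big(2\xi^T\zeta-\delta^{-1}\|\zeta\|^2\big)\,d\nu\le\delta\|\xi\|^2.$$

So (24) is negative semidefinite, and $\rho_\delta$ is a log-concave function. A log-concave density defines a log-concave measure [7], and weak limits preserve this property [18]. Letting $\delta\downarrow0$ proves the first assertion.

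For the second, apply the first to $e^{-\tau\|Z\|^2}dZ$. The normalizing constant cancels in the inequality, and we let $\tau\downarrow0$ by monotone convergence. □

Here too the linear bound on $m$ is necessary. The image of the standard Gaussian measure under the $\theta r$ functions (23) has density proportional to $e^{-t/2}(t-\|y\|^2)^{-1/2}$ on $\{t>\|y\|^2\}$, which is not log-concave.

### 5.2 Application II: Chance Constraints

Section 3.2 of [1] shows that convex conditions on the values of a few QM functions lead to convex problems. The same is true for their probabilities.

**Corollary 5.1** *Let $Z\sim\mathcal N(M_0,\Sigma_0)$, let $f$ be as in Theorem 5.1, and let $\psi_1,\dots,\psi_p:\mathbb R^N\times\mathbb R^m\to\mathbb R$ be convex. Then*

$$P(x)=\mathbb P\big(\psi_l(x,f(Z))\le0,\ l=1,\dots,p\big)$$

*is a log-concave function of $x$. In particular, the set $\{x:P(x)\ge\alpha\}$ is convex for every confidence level $\alpha$.*

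*Proof* The closed sets $K_x=\{y:\psi_l(x,y)\le0\text{ for all }l\}$ satisfy $(1-t)K_x+tK_{x'}\subseteq K_{(1-t)x+tx'}$. Exhaust $K_x$ and $K_{x'}$ by compact sets, and apply Theorem 5.1. □

## Appendix A: Proof of Lemma 2.2

The matrices $K_{jl}=(e_je_l^T-e_le_j^T)/\sqrt{r-1}$, $j<l$, are orthonormal for (5), and $\sum K_{jl}^2=-I_r$. The entries of $T$ are thus eigenfunctions of the Laplacian with eigenvalue $-1$. On the Gaussian factor, centered quadratic forms have eigenvalue $-2$ and linear functions have eigenvalue $-1$. Hence $\mathcal Lh=-2h$.

Let $P=B^TXT$, with symmetric part $P_s$ and antisymmetric part $P_a$. Along the geodesic $(X+tH,Te^{tK})$, at $t=0$,

$$h'=\mathrm{Tr}\big((AX+BT^T)^TH\big)+\mathrm{Tr}(PK),$$

$$h''=\mathrm{Tr}(H^TAH)+2\,\mathrm{Tr}(B^THTK)+\mathrm{Tr}(PK^2).\tag{25}$$

The first formula shows that $G_h=\|J\|^2$, where

$$J=\Big(AX+BT^T,\ \sqrt{2/(r-1)}\,P_a\Big).$$

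If $P_s$ has eigenvalues $p_j$, the last quadratic form in (25) has eigenvalues $-(p_j+p_l)/(r-1)$, $j<l$. Summing the squares of all entries of the Hessian gives

$$\|\nabla^2h\|^2=r\|A\|^2+2\|B\|^2+\frac{(r-2)\|P_s\|^2+(\mathrm{Tr}P)^2}{(r-1)^2}.$$

For $r\ge3$ this implies $\|\nabla^2h\|^2+G_h\ge Q_h/2$. Bochner's formula and (6) now yield

$$\mathcal LG_h\ge2\|\nabla^2h\|^2-4G_h\ge Q_h-6G_h.$$

Direct differentiation of $Q_h$ gives

$$\mathcal LQ_h=2\|B\|^2-\tfrac2r\|B^TX\|^2,\qquad |\nabla Q_h|=\tfrac2r\|BB^TX\|,\qquad \|\nabla^2Q_h\|_{\rm op}\le\tfrac2r\|B\|^2.$$

This completes (8). For (9), we use the following bounds, in which $(H,TK)$ is a unit tangent vector:

$$\|H\|\le1,\quad \|K\|\le\frac2{\sqrt r},\quad \|A\|\le\sqrt{Q_h/r},\quad \|B\|\le\sqrt{Q_h},\quad \|P\|\le\sqrt{rQ_h}.\tag{26}$$

They give the two estimates for $Q_h$ and, by (25), the estimate for $\nabla^2h$.

For fields that are constant in $X$ and left-invariant in $T$, the covariant derivative is half the Lie bracket. The value of $\nabla^3h$ on three such fields is therefore a bounded linear combination of terms $\mathrm{Tr}(B^TH_aTK_bK_c)$ and $\mathrm{Tr}(PK_aK_bK_c)$. For unit fields, (26) bounds each term by $C\sqrt{Q_h}/r$.

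Finally, along a unit-speed geodesic,

$$(AX+BT^T)'=AH-BKT^T,\qquad (AX+BT^T)''=BK^2T^T,$$

$$P'=B^THT+PK,\qquad P''=2B^THTK+PK^2.$$

Thus $\|J'\|\lesssim\sqrt{Q_h/r}$ and $\|J''\|\lesssim\sqrt{Q_h}/r$. Since $G_h'=2\langle J,J'\rangle$ and $G_h''=2\|J'\|^2+2\langle J,J''\rangle$, the two estimates for $G_h$ follow. □
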